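# A NOTE ON TUNING MANY RATES FOR ON-LINE SHIFTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this note, starting from Bousquet's method [1] for tuning the shifting rate of FIXED-SHARE, we ask whether many rates can be tuned in polynomial time. We use the log-loss with $n$ experts, $k$ shifts and a known horizon $T$. The target is the loss bound of the best rates, in the usual rounded form that reads $(k+1)\ln n+k\ln(\mathrm eT/k)$ for one rate. When each trial announces which of $d$ rates applies, we attain this bound in polynomial time with additional loss $O(nd^2\ln(nd\ln T))$, whatever $k$ is. When each expert has its own rate and outcomes take $n$ values, no polynomial-time algorithm has additional loss $\mathrm{poly}(n)T^{1-\varepsilon}$, provided random $K$-SAT is hard to refute. Under a second assumption on random constraint satisfaction, the best such additional loss is $k\ln\ln(\mathrm eT/k)$, with leading constant exactly one, up to terms $O(k)+\mathrm{poly}(n)T^{1-\varepsilon}$. That assumption also rules out tuning the law of the segment lengths in polynomial time with additional loss $O(k+T^{1-\varepsilon})$, already for two experts and binary outcomes.

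## 1. SETTING

We follow [8] and [1]. There are $n\ge2$ experts and a known number $T\ge3$ of trials. At trial $t$ the experts, and then the algorithm $A$, announce distributions on a finite set, and an outcome $y_t$ is revealed. Losses are negative log-likelihoods, and $L(t,i)$ is the loss of expert $i$. Nothing is assumed about the data.

We write $L_A$ for the total loss of the algorithm and $L_{\boldsymbol e}=\sum_tL(t,e_t)$ for that of a sequence of experts $\boldsymbol e=e_1,\dots,e_T$. A *shift* is a trial $t\geq 2$ with $e_t\ne e_{t-1}$. The $k$ shifts of $\boldsymbol e$ cut it into $k+1$ *segments*.

Each trial $t\ge2$ carries a *label* $c_t\in\{1,\dots,d\}$, which says which rate governs a shift at that trial. We consider three kinds of labels.

- *Observed labels.* The label is announced before the trial. It may be the hour of the day or the output of a change detector, and it may be chosen adversarially.
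- *Expert labels.* Here $c_t=e_{t-1}$ and $d=n$, so some experts may stay the best for longer than others.
- *Age labels.* Here $c_t$ is the length that the current segment has reached at trial $t-1$. The rates then describe an arbitrary law for the segment lengths.

The last two kinds are *hidden*, since they depend on $\boldsymbol e$. In all cases $T_c$ is the number of trials with label $c$, and $k_c$ is the number of shifts among them. Terms with a factor $k_c=0$ or $k=0$ are taken to be zero.

## 2. FIXED $\alpha$

For a vector of rates $\alpha\in[0,1]^d$, consider the prior with $P(e_1)=1/n$ and

$$P(e_t\mid e_1,\dots,e_{t-1})=\begin{cases}1-\alpha_{c_t}&\text{if }e_t=e_{t-1}\\ \frac{\alpha_{c_t}}{n-1}&\text{otherwise.}\end{cases}$$

The Bayes rule runs in polynomial time for all three kinds of labels and guarantees $L_A\le L_{\boldsymbol e}-\ln P(\boldsymbol e)$. For $d=1$ it is FIXED-SHARE. With the best rates $\alpha_c=k_c/T_c$, the term $-\ln P(\boldsymbol e)$ becomes

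$$B^*(\boldsymbol e)=\ln n+k\ln(n-1)+\sum_cT_c\,H(k_c/T_c),$$

where $H$ is the binary entropy. This is customarily rounded up to

$$B(\boldsymbol e)=(k+1)\ln n+\sum_ck_c\ln\frac{\mathrm eT_c}{k_c}.$$

From $\ln x\le x-1$ we get

$$0\le B(\boldsymbol e)-B^*(\boldsymbol e)\le\frac k{n-1}+\sum_c\frac{k_c^2}{T_c}\le2k\tag{1}$$

and, for every $\beta>0$,

$$k_c\ln\frac{\mathrm eT_c}{k_c}\le k_c\ln\frac1\beta+\beta T_c.\tag{2}$$

We measure the cost of tuning by the *additional loss*

$$R_A(\boldsymbol e)=L_A-L_{\boldsymbol e}-B(\boldsymbol e).$$

The rounding only strengthens our lower bounds. For the upper bounds, Proposition 2 will show that it cannot simply be dropped.

If running time is ignored, tuning costs no more than estimating the rates. This is the argument of [1], together with the counting used for renewal processes in [3].

**Proposition 1.** *For $d$ labels of any kind, some algorithm has $R_A(\boldsymbol e)\le d(\frac12\ln T+\ln2)$ for all $\boldsymbol e$. For age labels, some algorithm has $R_A(\boldsymbol e)\le O(\sqrt T)$ for all $\boldsymbol e$.*

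*Proof.* Give the rates independent $(\frac12,\frac12)$-Dirichlet priors. By the Krichevsky–Trofimov inequality used in [1], the average of $\alpha_c^{k_c}(1-\alpha_c)^{T_c-k_c}$ is at least $1/(2\sqrt T)$ times its maximum. This gives the first claim.

For age labels, the best rates depend only on the multiset of lengths of the first $k$ segments. This is a partition of an integer less than $T$. There are $\exp(O(\sqrt T))$ of these, and we mix the corresponding priors uniformly. □

For $d=1$ the Dirichlet mixture needs $O(nT)$ weights [1, 18], and a grid of rates reduces this to $O(n\sqrt T)$ [13, 16]. See [11] for a survey. With $d$ rates, both the counters and the grids grow exponentially in $d$. We shall see that this growth can be avoided for observed labels, and that under complexity assumptions hidden labels do not admit polynomial-time tuning. We know of no earlier result of either kind.

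## 3. TUNING $\alpha$ FOR OBSERVED LABELS

We let each small group of labels be handled by its own specialists [7], which avoids a product of $d$ grids. A specialist must collect the gain made on a segment without being told where the segment ends. The known methods [2, 10, 15] pay for each boundary a second time, about $\ln(T/k)$ per segment. That is as much as the labels can save.

Our specialists instead move their gains to a reserve as they accrue, so that the end of a segment is free. This is related to the way a running maximum is insured in [5]. The floor on the weights is in the spirit of the projection update of [9].

3.1. **Updates for Capped Specialists.** In this section we give trial 1 an extra label $c_1=0$ and put $T_0=k_0=1$. Then $k_c$ counts the segments that begin with label $c$.

Fix $0<\theta\le1/4$ and let $\kappa=\theta/(1-\theta)$. A *specialist* is a set $\Gamma$ of labels together with rates $\beta_c\in[0,1]$ that vanish outside $\Gamma$. It holds a reserve $w$ and weights $u_1,\dots,u_n$. The algorithm runs a finite set $\mathcal S$ of specialists, in which every label gets a positive rate from some specialist. Each starts with $w=1/|\mathcal S|$ and $u_i=0$. Trial $t$ has four steps, and primes denote new values.

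*Share Update.* Each specialist sets
$$u_i'=\max\Big(u_i,\ \frac{\kappa\beta_{c_t}w}n\Big),\qquad w'=w-\sum_i(u_i'-u_i).$$

*Prediction.* The algorithm mixes the experts with weights $v_{t,i}$, which sum to one and are proportional to the sum of $u_i$ over all specialists.

*Loss Update.* Each specialist keeps $w$ and sets
$$u_i'=r_{t,i}u_i,\qquad\text{where}\quad r_{t,i}=\frac{\mathrm e^{-L(t,i)}}{\sum_jv_{t,j}\mathrm e^{-L(t,j)}}.$$

*Cap Update.* Each specialist sets
$$u_i'=\min(u_i,\kappa w),\qquad w'=w+\sum_i(u_i-u_i').$$

The reserves stay positive. Since $\sum_iv_{t,i}r_{t,i}=1$, the sum of all reserves and weights is always one. We may assume that $L_{\boldsymbol e}$ is finite, and then

$$L_A-L_{\boldsymbol e}=\sum_{t=1}^T\ln r_{t,e_t}.$$

Say that $\Gamma$ *covers* trial $t$ if the segment of $\boldsymbol e$ containing $t$ begins with a label in $\Gamma$. Let $I_t$ be the indicator of this event, with $I_0=0$.

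**Lemma 1.** *Consider a specialist in $\mathcal S$ such that $\beta_c>0$ whenever $c\in\Gamma$ and $k_c>0$. Then*

$$\sum_tI_t\ln r_{t,e_t}\le\sum_{c\in\Gamma}k_c\ln\frac n{\beta_c}+\frac1{1-2\theta}\sum_{t:\,c_t\in\Gamma}\beta_{c_t}\Big(1-\frac{I_{t-1}}n\Big)+\frac{\ln|\mathcal S|}\theta.$$

*Proof.* Put $\Phi_i=w^{1-\theta}(u_i/\kappa)^\theta$. Between trials we have $u_i\le\kappa w$, hence $\Phi_i\le w$. We examine the three updates.

The Loss Update leaves $w$ unchanged and multiplies $\Phi_i$ by $r_{t,i}^\theta$.

The Cap Update does not decrease $w$ or any $\Phi_i$. For $\Phi_i$ this is clear unless $u_i=\kappa w+x$ with $x>0$. In that case Bernoulli's inequality $(1+x/w)^{1/\kappa}\ge1+x/(\kappa w)$ gives

$$\Phi_i'\ge w\Big(1+\frac xw\Big)^{1-\theta}\ge w\Big(1+\frac x{\kappa w}\Big)^\theta=\Phi_i.$$

For the Share Update write $\beta=\beta_{c_t}$ and $\lambda=\kappa\beta$. Clearly

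$$w'\ge(1-\lambda)w,\qquad\Phi_j'\ge(\beta/n)^\theta w'\quad\text{for all }j.\tag{3}$$

We also claim that for every $i$,

$$\min(w',\Phi_i')\ge g\,\Phi_i,\qquad\text{where } g=\frac{1-\lambda}{1-\lambda/n}.\tag{4}$$

To see this, first raise $u_i$ alone. This leaves a reserve $w_1\ge(1-\lambda/n)w\ge w/2$. If $u_i$ changes, then $u_i'=\lambda w/n\le\kappa w_1$. For fixed $u_i+w$, the function $\Phi_i$ increases with $u_i$ as long as $u_i\le\kappa w$. So in either case the intermediate value of $\Phi_i$ lies between its old value and $w_1$. Raising the other $n-1$ weights costs at most $\lambda(1-1/n)w\le(1-g)w_1$. Hence $w'\ge gw_1$, which gives (4).

Let $\Psi_t$ be the value after trial $t$ of $\Phi_{e_t}$ if $I_t=1$, and of $w$ if $I_t=0$. Let $g_t=g$ if $I_{t-1}=1$, and $g_t=1-\lambda$ otherwise. The facts above yield

$$\Psi_t\ge g_t\Psi_{t-1}\cdot\begin{cases}1&\text{if }t\text{ is not covered}\\(\beta/n)^\theta\,r_{t,e_t}^\theta&\text{if }t\text{ begins a covered segment}\\r_{t,e_t}^\theta&\text{if }t\text{ continues a covered segment.}\end{cases}$$

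Moreover,

$$-\ln g_t=\int_{\lambda I_{t-1}/n}^{\lambda}\frac{dx}{1-x}\le\frac{\lambda}{1-\kappa}\Big(1-\frac{I_{t-1}}n\Big)=\frac{\theta\beta}{1-2\theta}\Big(1-\frac{I_{t-1}}n\Big).$$

Since $\Psi_0=1/|\mathcal S|$ and $\Psi_T\le1$, the lemma follows by taking logarithms, summing over $t$ and dividing by $\theta$. □

3.2. **Applications.** We take the rates from the grid

$$\mathcal G=\{0\}\cup\{\mathrm e^{-jh}:j=0,1,\dots,\lfloor(\ln T)/h\rfloor\},\qquad h=\sqrt{2\theta}.$$

In the analysis we choose $\beta_c=0$ if $k_c=0$. Otherwise we choose the grid point $\beta_c=\mathrm e^{\delta_c}k_c/T_c$ with $0\le\delta_c<h$. In particular $\beta_0=1$. Since $\mathrm e^\delta\le1+\delta+\delta^2$ on $[0,1]$,

$$k_c\ln\frac1{\beta_c}+\beta_cT_c\le k_c\ln\frac{\mathrm eT_c}{k_c}+2\theta k_c,\qquad k_c\le\beta_cT_c\le\tfrac94k_c.\tag{5}$$

Specialists for single labels already make the additional loss per shift as small as we like.

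**Theorem 1.** *For observed labels, let $\mathcal S$ consist of all specialists with $|\Gamma|=1$ and rates in $\mathcal G$. The algorithm uses $O(nd\,\theta^{-1/2}\ln T)$ weights and arithmetic operations per trial, and for all $\boldsymbol e$,*

$$R_A(\boldsymbol e)\le11\,\theta k+\frac{(d+1)\ln|\mathcal S|}\theta+2.$$

*Proof.* Sum Lemma 1 over the $d+1$ labels, noting that each trial is covered exactly once. Drop the terms $I_{t-1}/n$. Label $0$ contributes at most $\ln n+2$ to the two sums on the right. For the other labels use $1/(1-2\theta)\le1+4\theta$ and (5). □

The terms that we dropped record that sharing weight with the current expert costs nothing. A specialist benefits from this at trial $t$ when it handles both $c_t$ and the label that began the current segment. Pairs of labels are enough to exploit the saving, and they remove the dependence on $k$.

**Theorem 2.** *For observed labels, let $\theta=1/(4nd)$ and let $\mathcal S$ consist of all specialists with $|\Gamma|=2$ and rates in $\mathcal G$. The algorithm uses $O(n^2d^3\ln^2T)$ weights and arithmetic operations per trial, and for all $\boldsymbol e$,*

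$$R_A(\boldsymbol e)\le2nd(d+1)\ln|\mathcal S|+2=O\big(nd^2\ln(nd\ln T)\big).$$

*Proof.* There are $d(d+1)/2$ pairs, so $|\mathcal S|=O(nd^3\ln^2T)$. Each label lies in $d$ pairs, and so each trial is covered by exactly $d$ pairs. For $t\ge2$, at least one of the $d$ pairs containing $c_t$ covers trial $t-1$. Summing Lemma 1 over all pairs and dividing by $d$, we obtain

$$L_A-L_{\boldsymbol e}\le\ln n+2+\sum_{c=1}^d\Big(k_c\ln\frac n{\beta_c}+\frac{1-1/(nd)}{1-2\theta}\,\beta_cT_c\Big)+\frac{(d+1)\ln|\mathcal S|}{2\theta}.$$

The coefficient of $\beta_cT_c$ is $(1-4\theta)/(1-2\theta)\le1-2\theta$. By (5), the term of label $c$ is therefore at most $k_c\ln n+k_c\ln(\mathrm eT_c/k_c)$. □

The dependence on $T$ is smaller than in Proposition 1 because the proof uses the gap between $B$ and $B^*$. Some gap is needed, at least for two experts and rates equal to one. This follows from the familiar way of writing a parity as a hidden Markov model [14].

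**Proposition 2.** *Let $C,\varepsilon>0$. Suppose that a polynomial-time algorithm for two experts and observed labels always has $L_A\le L_{\boldsymbol e}+B^*(\boldsymbol e)+Cd^CT^{1-\varepsilon}$. Then samples of a parity with noise rate $1/4$ can be distinguished from uniform samples in polynomial time.*

*Proof.* Take samples $(a_j,b_j)\in\{0,1\}^{d-1}\times\{0,1\}$ for $j=1,\dots,m$, and let $a_0=0$. Call a trial *silent* if both experts predict the outcome $0$ with certainty and it occurs. Trial 1 is silent. For each $j$, present a silent trial with label $c$ for every coordinate $c$ at which $a_j$ and $a_{j-1}$ differ. Then present a trial with label $d$ and outcome $b_j$, in which expert $i\in\{0,1\}$ gives probability $3/4$ to $i$. Pad with silent trials of label $d$ up to $T=md+1$.

Suppose that $b_j$ is a noisy copy of $\langle a_j,x\rangle$ modulo 2. Start at expert $0$ and shift exactly at the labels $c<d$ with $x_c=1$. This sequence has $B^*=\ln2$, and with high probability its loss is $(H(1/4)+o(1))m\le0.58m$. For a large enough $m=\mathrm{poly}(d)$ we get $L_A\le0.64m$. For uniform $b_j$, Markov's inequality shows that this has probability at most $2^{-m}\mathrm e^{0.64m}=o(1)$. □

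## 4. BOUNDS FOR HIDDEN LABELS

With expert labels one can refuse to learn the rates, and use a single heavy-tailed law for all segment lengths, as in [19, 11].

**Proposition 3.** *For expert labels, a polynomial-time algorithm has, for all $\boldsymbol e$,*

$$R_A(\boldsymbol e)\le k\ln\ln\frac{\mathrm eT}k+3k+2\ln T+1.$$

*Proof.* Use the following prior. Draw $1/\gamma$ uniformly from $\{1,\dots,\lceil\ln(\mathrm eT)\rceil\}$. Draw independent segment lengths with $P(\text{length}\ge\ell)=\ell^{-\gamma}$, and choose each new expert uniformly. The Bayes rule needs one weight for each value of $\gamma$, expert and age. It only adds, multiplies and divides nonnegative numbers, so computing with polynomially many digits adds at most $1$ to the loss.

A length $\ell$ has probability at least $\frac\gamma4\ell^{-1-\gamma}$. The choice of $\gamma$ and the length of the last segment cost at most $\ln T$ each. If the first $k$ segments have lengths $\ell_1,\dots,\ell_k$, then

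$$-\ln P(\boldsymbol e)\le(k+1)\ln n+k\ln\frac4\gamma+(1+\gamma)\sum_j\ln\ell_j+2\ln T.$$

By concavity, $\sum_j\ln\ell_j\le\sum_ck_c\ln(T_c/k_c)\le k\ln(T/k)$. For $k\geq1$ take $1/\gamma=\lceil\ln(\mathrm eT/k)\rceil$. Then $\gamma\sum_j\ln\ell_j\le k$ and $4/\gamma\le8\ln(\mathrm eT/k)$. □

We will show that efficient learning cannot improve the leading term of this bound. Hardness results are known for general hidden Markov models [14, 17], where the transitions carry a computation from state to state. Here a shift goes to a uniformly chosen expert, and only the holding times are unknown. We borrow the use of refutation from [6, 4], and that of predicates built from codes from [17].

In the lower bounds an algorithm reads and outputs rational distributions, in time polynomial in $n$, $T$ and the size of its input. It need not predict with a mixture of the experts. It may be randomized, provided its bound holds with probability $9/10$ on each input.

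A *predicate* is a nonempty set $\mathcal P\subseteq\{0,1\}^K$. A *constraint* on $N$ Boolean variables consists of an ordered $K$-tuple $\tau$ of distinct variables and a vector $\sigma\in\{0,1\}^K$. An assignment $x$ satisfies it if $x_\tau\oplus\sigma\in\mathcal P$. A *random instance* consists of $m$ independent uniform constraints. A *$\nu$-refuter* is a randomized polynomial-time test with two properties as $N\to\infty$:

- it accepts a random instance with probability $o(1)$;
- it accepts with probability at least $3/4$ whenever some assignment satisfies at least a fraction $\nu$ of the constraints.

**Assumption 1.** *For every integer $s\ge1$ there is a $K$ such that $K$-SAT with $m=N^s$ clauses has no $1$-refuter.*

**Assumption 2.** *There is an integer $a$ such that, for every integer $s\ge1$, no predicate supporting an $as$-wise uniform distribution has a $\frac12$-refuter with $m=N^s$ constraints.*

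Assumption 1 is that of Daniely and Shalev-Shwartz [4]. Assumption 2 is known to hold for the sum-of-squares method. If $\mathcal P$ supports a $j$-wise uniform distribution with $j\geq2$, then at constant degree that method needs $N^{(j+1)/2}$ constraints, up to logarithmic factors, even to certify unsatisfiability [12].

4.1. **Constraints as Segments.** An *encoding* is a randomized polynomial-time map from instances to outcome sequences $\boldsymbol y$, together with a set of experts. We require that $n$ and $T$ depend only on $N$, and that the experts' predictions are polynomial-time functions of $N$ and the past outcomes. We write $Q$ for the law of $\boldsymbol y$ on a random instance, and require that its conditional probabilities are computable in polynomial time. We ignore the error $o(1)$ made in sampling rational distributions with fair coins.

**Lemma 2.** *Fix an encoding and a polynomial-time algorithm $A$. Suppose that*
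$$L_A\le-\ln Q(\boldsymbol y)-\ln N$$
*with probability at least $3/4$ whenever a fraction $\nu$ of the constraints can be satisfied. Then there is a $\nu$-refuter.*

*Proof.* Accept when the inequality holds. For fixed coins of $A$, the numbers $\mathrm e^{-L_A}$ sum to at most one over $\boldsymbol y$. So under $Q$ the ratio $\mathrm e^{-L_A}/Q(\boldsymbol y)$ has mean at most one, and it reaches $N$ with probability at most $1/N$. □

The next encoding turns tuples of variables into experts and their values into time scales. An assignment then becomes a vector of rates.

Fix a predicate with $K=Jb$, an integer $s\ge1$ and a rational $0<\delta\le1$. Choose an integer $\rho\ge4$ with $\mathrm e^{-2/\rho}-\mathrm e^{-\rho}>\mathrm e^{-\delta}$. Put

$$q=2^b,\qquad\ell^*=\rho^{2q+1},\qquad m=N^s,\qquad G=\Big\lceil\frac m{3|\mathcal P|}\Big\rceil.$$

**Lemma 3.** *There is an encoding with $n\le2N^b$ experts, $n$ outcomes and $T=m(J\ell^*+2)$ trials with the following property. If half of the constraints can be satisfied, then with probability $1-o(1)$ some $\boldsymbol e$ has $JG\le k\le(J+2)G$ and, for expert labels,*

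$$L_{\boldsymbol e}+B(\boldsymbol e)\le-\ln Q(\boldsymbol y)-G\Delta,\qquad\Delta=\ln\frac{2^K}{|\mathcal P|}-2\delta J-\ln\frac{J\ell^*}\delta-4.$$

*Proof.* *Time scales.* Identify $\{0,1\}^b$ with $\{1,\dots,q\}$ and let $\mu_z=\rho^{2z}$. The intervals $(\mu_z/\rho,\rho\mu_z]$ are disjoint and lie in $[1,\ell^*]$. Comparison with an integral shows that the sum of $\mu_z^{-1}\mathrm e^{-\ell/\mu_z}$ over the integers $\ell$ of the $z$-th interval is at least $\mathrm e^{-2/\rho}-\mathrm e^{-\rho}>\mathrm e^{-\delta}$. So there is a rational distribution $p_z$ on these integers with

$$-\ln p_z(\ell)\ge\ln\mu_z+\frac\ell{\mu_z}-\delta.\tag{6}$$

*Outcomes.* The letters are the $N^b$ tuples of $b$ variables and $D=\lceil\delta N^b\rceil$ *markers*. For each constraint $(\tau,\sigma)$, draw $\pi$ uniformly from $\mathcal P$ and let $z=\sigma\oplus\pi$. Cut $\tau$ and $z$ into $J$ pieces $\tau_j$ and $z_j$ of length $b$. The *block* of the constraint consists of $J$ runs. The $j$-th run repeats the letter $\tau_j$ a number $\ell_j$ of times, with $\ell_j$ drawn from $p_{z_j}$.

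Group the blocks into $E=\lceil m/M\rceil$ *epochs* of at most $M=\lfloor\sqrt N\rfloor$ blocks. Put one marker at the start of each epoch and one after each block. Each marker is uniform among those not yet used in its epoch. Pad the last epoch with a fixed letter up to length $T$.

On a random instance $z$ is uniform and independent of $\tau$. The law of the next outcome is then an explicit function of the position in the sequence, the age of the current run, and the variables and markers already used.

*Experts.* There is one expert for each letter. The expert of a tuple always predicts its letter with certainty. The expert of a marker predicts its letter with certainty until that letter has occurred in the current epoch. For the rest of the epoch it predicts according to $Q$.

*The sequence $\boldsymbol e$.* Let $x$ satisfy half of the constraints, and call a block *good* if $z=x_\tau$. The blocks of satisfied constraints are good independently with probability $1/|\mathcal P|$. So with probability $1-o(1)$ we can select $G$ good blocks.

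Let $e_t=y_t$ on the selected blocks, on the marker after each of them, and on the first marker of each epoch. Elsewhere let $e_t=e_{t-1}$. Thus $\boldsymbol e$ is made of $JG$ pieces on tuple experts and $G+E$ pieces on marker experts. Two pieces can merge only where epochs meet. Since $E=o(G)$, the bounds on $k$ follow.

*Its loss.* On the trials where we set $e_t=y_t$ the loss is zero. On all others it equals the loss of $Q$. A block and its closing marker determine $\tau$ and the lengths $\ell_j$, and hence $z$. By (6),

$$-\ln Q(\boldsymbol y)-L_{\boldsymbol e}\ge G\big(K\ln(N-K)+K\ln2-\delta J\big)+\Sigma+(G+E)\ln(D-M),$$

where $\Sigma$ is the sum of $\ln\mu_{z_j}+\ell_j/\mu_{z_j}$ over all runs of the selected blocks.

*Its bound.* All selected runs of a given tuple have the same scale $z_j$, namely the value of $x$ on that tuple. Apply (2) with $\beta=1/\mu_{z_j}$ for its expert, and with $\beta=G/T$ for the marker experts. This gives

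$$B(\boldsymbol e)\le(JG+G+E)\ln n+\Sigma+(G+E)\ln\frac TG+G.$$

Subtracting, we find that $-\ln Q(\boldsymbol y)-L_{\boldsymbol e}-B(\boldsymbol e)$ is at least

$$G\Big(K\ln2-\delta J-J\ln\frac n{(N-K)^b}-1\Big)-(G+E)\Big(\ln\frac n{D-M}+\ln\frac TG\Big).$$

As $N\to\infty$ we have $n/(N-K)^b\to1+\delta$ and $n/(D-M)\to(1+\delta)/\delta\le2/\delta$. Also $T/G\le6|\mathcal P|J\ell^*$. The lemma follows because $E=o(G)$ and $1+\ln12<4$. □

4.2. **Lower Bounds.** Fix any constants $0<\varepsilon<1$ and $C\ge1$. In all three proofs we take $s=\lceil bC/\varepsilon\rceil+1$, so that

$$N^{bC}m^{1-\varepsilon}=o(m).\tag{7}$$

**Theorem 3.** *Under Assumption 1, no polynomial-time algorithm for expert labels and $n$ outcomes guarantees $R_A(\boldsymbol e)\le Cn^CT^{1-\varepsilon}$ for all $n$, $T$, data and $\boldsymbol e$.*

*Proof.* Let $b=1$, and take $K_0$ such that $K_0$-SAT with $N^{s+1}$ clauses has no $1$-refuter. Let $\mathcal P$ be the conjunction of $r$ clauses on disjoint variables, so that $K=J=rK_0$.

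As in [4], $\mathcal P$ has no $1$-refuter with $N^s$ constraints. Indeed, split $N^{s+1}$ clauses into groups of $N$ and greedily pick $r$ disjoint clauses in each, accepting if this fails. A satisfiable instance stays satisfiable. On a random instance failure has probability $o(1)$, and otherwise the result is a random instance by symmetry.

We have $\ln(2^K/|\mathcal P|)\ge r2^{-K_0}$. With $\delta=2^{-K_0}/(4K_0)$, Lemma 3 gives

$$\Delta\ge r2^{-K_0-1}-\ln r-O(1),$$

where the constant does not depend on $r$. Fix $r$ so that $\Delta\ge2$. By (7), the supposed guarantee is $o(G)$. Hence $L_A\le-\ln Q(\boldsymbol y)-G$ for large $N$, with probability at least $9/10-o(1)$. Lemma 2 then gives a refuter, which is a contradiction. □

**Theorem 4.** *Under Assumption 2, no polynomial-time algorithm for expert labels and $n$ outcomes guarantees*

$$R_A(\boldsymbol e)\le(1-\varepsilon)\,k\ln\ln\frac{\mathrm eT}k+Ck+Cn^CT^{1-\varepsilon}$$

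*for all $n$, $T$, data and $\boldsymbol e$.*

*Proof.* Let $b$ be a large constant, $J=q=2^b$ and $K=qb$. Implied constants below do not depend on $b$.

Take a field of characteristic two whose size lies in $[K,2K)$. Evaluate a uniformly random polynomial of degree less than $as$ at $K$ distinct points, and keep the first bit of each value. These bits are $as$-wise uniform. Let $\mathcal P$ be their support. Then

$$\ln|\mathcal P|\le as\ln(2K)=O(b^2).$$

Apply Lemma 3 with $\delta=1$ and $\rho=4$. Since $\ln\ell^*=O(q)$ and $K\ln2=q\ln q$, we get

$$\Delta\ge q\ln q-O(q).$$

On the other hand $T/k\le6|\mathcal P|\ell^*=\mathrm e^{O(q)}$, so that $\ln\ln(\mathrm eT/k)\le\ln q+O(1)$. By (7), the supposed guarantee is at most

$$(q+2)\,G\,\big((1-\varepsilon)\ln q+O(1)\big)+o(G).$$

For $b$ large enough, and then $N$ large enough, this is at most $G(\Delta-1)$. Lemma 2 now gives a $\frac12$-refuter for $\mathcal P$, contrary to Assumption 2. □

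For age labels the variables can be written into the segment lengths as well, and two experts suffice.

**Theorem 5.** *Under Assumption 2, no polynomial-time algorithm for age labels, two experts and binary outcomes guarantees $R_A(\boldsymbol e)\le Ck+CT^{1-\varepsilon}$ for all $T$, data and $\boldsymbol e$.*

*Proof.* Take $\mathcal P$ and $J=q$ as in the proof of Theorem 4, and form the pairs $(\tau_j,z_j)$ as in Lemma 3. Number all possible pairs from $1$ to $V=qN^b$. Write the pair with number $v$ as $v+VU$ zeros followed by a one, where $U\in\{0,1\}$ is a fresh fair coin. Each constraint thus gives a block containing $J$ ones. Concatenate the blocks and pad with zeros up to $T=4mJV$. Expert $0$ predicts according to $Q$, and expert $1$ predicts a one with certainty.

Let $x$ satisfy half of the constraints. Call a block good if $z=x_\tau$ and all its coins are $0$. With probability $1-o(1)$ we can select $G=\lceil m/(3\cdot2^J|\mathcal P|)\rceil$ good blocks. Let $e_t=1$ at the ones of these blocks and $e_t=0$ elsewhere, so that $k=2JG$.

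Under $Q$, for large $N$, each value of the next pair has conditional probability at most $2/V$. Also, with probability $1/2$ a run of zeros is longer than $V$. So after a run of at most $V$ zeros, $Q$ gives a one probability at most $2/V$. Therefore

$$-\ln Q(\boldsymbol y)-L_{\boldsymbol e}\ge JG\ln\frac V2.$$

Let $\Lambda$ be the set of numbers of the pairs that agree with $x$, so that $|\Lambda|=V/q$. The sequence $\boldsymbol e$ has $JG$ segments of length one on expert $1$. Inside the selected blocks, these are separated by $(J-1)G$ segments with lengths in $\Lambda$. There are $G$ further completed segments, and a last one.

Consider the length law that gives mass $1/3$ each to the length one, the uniform law on $\Lambda$, and the geometric law with parameter $G/T$. It corresponds to a vector of rates for the age labels. Under these rates

$$P(\boldsymbol e)\ge\frac12\,3^{-(k+1)}\Big(\frac qV\Big)^{(J-1)G}\Big(\frac GT\Big)^G\Big(1-\frac GT\Big)^T.$$

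By (1), $B(\boldsymbol e)\le2k-\ln P(\boldsymbol e)$. Since $T/G\le12\cdot2^J|\mathcal P|JV$, the terms in $\ln V$ cancel, and

$$-\ln Q(\boldsymbol y)-L_{\boldsymbol e}-B(\boldsymbol e)\ge G\big((J-1)\ln q-\ln|\mathcal P|-O(J)\big)\ge Gq\big(\ln q-O(1)\big).$$

By (7), the supposed guarantee is $2CqG+o(G)$. For large $b$, Lemma 2 again gives a $\frac12$-refuter. □

These lower bounds should be compared with Proposition 1, where the additional loss is $O(n\ln T)$ for expert labels and $O(\sqrt T)$ for age labels. In Theorems 3 and 4 the horizon is polynomial in $n$. For fixed $n$ the Dirichlet mixture runs in time polynomial in $T$, so it is necessary that $n$ grows. We leave open whether the factor $nd^2$ in Theorem 2 can be reduced to $d$.
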